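# Integration of rational functions over the unitary group to all orders in the inverse conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diagrammatic series of Brouwer and Beenakker for rational functions of Haar-distributed $N\times N$ unitary matrices is proved to be an asymptotic expansion to all orders, for every cumulant. The small parameter is the inverse of a conductance $g\le N$, and the error bounds do not depend on $N$. The denominator must be built from a contraction, must not contain a random matrix together with its adjoint, and must satisfy a condition on its ladder sums. For unbounded observables a rare event is excluded. The hypotheses are verified for a chaotic cavity with arbitrary tunnel barriers, for networks of cavities with ideal internal contacts, and for a normal-metal–superconductor junction with arbitrary fixed transmission eigenvalues.

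## I. Introduction

In the scattering approach to mesoscopic transport, a conductor consists of fixed scatterers joined by random unitary matrices (see Ref. [1] for reviews). Multiple reflections are summed by a resolvent, so transport properties are rational functions of these matrices. For example, a chaotic cavity with scattering matrix $U$, placed behind a barrier with reflection matrix $R'$, contributes

$$\delta S=T'(1-UR')^{-1}UT \tag{1.1}$$

to the total scattering matrix.

Polynomials can be integrated exactly over the unitary group [2,3]. Brouwer and Beenakker [4] turned these integrals into diagrams. They treated rational functions by expanding the denominator and keeping, in each term, the leading powers of the dimension $N$. In this way they obtained the mean and variance of the conductance, both for a cavity and for a normal-metal–superconductor (NS) junction.

The procedure exchanges an infinite sum with a limit, and it comes without an error estimate. The exchange is most delicate in the cases of physical interest. A closed channel makes $\|R'\|=1$. For a high barrier or a long wire, the dimensionless conductance $g$ is a vanishing fraction of $N$. Each ladder then contributes a large factor $N/g$, and individual diagrams are much larger than their sum.

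Formal expansions in $1/g$ are familiar from supersymmetry [5], circuit theory [6] and semiclassics [7]. Exact distributions are known for a cavity with one non-ideal lead [8]. The general rigorous theory uses $1/N$ as its small parameter. It covers fluctuations of polynomials [9], polynomial Gibbs weights [10], and limiting spectra of rational functions [11]. The closest results are Parraud's expansion to all orders for smooth functions of polynomials [12] (see also Ref. [13]), and the expansion for products of traces and cumulants by Collins and Nagatsu [14]. Their remainders involve derivatives of the test function. For a resolvent of norm $N/g$, these grow as powers of $N/g$.

In this paper we prove that the diagrammatic series is an asymptotic expansion in $1/g$, with constants independent of $N$, under the hypotheses of Sec. II. No relation between $g$ and $N$ is imposed other than $g\le N$. The theorem covers all orders and all cumulants. It allows any fixed number of unitary matrices, together with their transposes and complex conjugates. To our knowledge no such result was available, even for Eq. (1.1).

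Several ingredients are adapted from earlier work. We iterate Schwinger–Dyson equations on products of traces, as in Refs. [10,15]. We estimate high moments of resolvent entries with the help of a Ward identity, as in the theory of local laws [16]. We split an inserted matrix into a traceless part and a part that shortens the product, as in Ref. [17]. What makes the bounds independent of $N$ is a norm for the inserted matrices that all these operations preserve.

The theorem is stated in Sec. II. In Sec. III we derive rough estimates in the presence of weak absorption. Sec. IV gives a terminating recursion for the expansion. In Sec. V we identify its terms with the diagrams and remove the absorption. The applications follow in Secs. VI and VII.

## II. Integration of rational functions of unitary matrices

Brackets $\langle\cdots\rangle$ denote the average over independent Haar-distributed matrices $U_1,U_2,\ldots\in\mathcal U(N)$. The operator, trace and Hilbert–Schmidt norms are written $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$. A star denotes complex conjugation.

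### A. Polynomials

We recall the rules of Ref. [4], Secs. II and III. The average of a product of $k$ traces is a sum of diagrams, in which thin lines pair the indices of $U$ with those of $U^*$. Each circuit through fixed matrices (a $T$-cycle) gives a trace. The remaining circuits ($U$-cycles) are partitioned into groups. A group of $r$ cycles of lengths $c_1,\ldots,c_r$ has a weight that is rational in $N$ and satisfies [3,4]

$$W_{c_1,\ldots,c_r}=O\big(N^{2-r-2(c_1+\cdots+c_r)}\big).$$

The joint cumulant of the $k$ traces is the sum of the connected diagrams.

To sort the diagrams by order we use *replication*: each fixed $N\times N$ block $B$ is replaced by $B\otimes 1_m$, and $\mathcal U(N)$ by $\mathcal U(mN)$. For large $m$ the cumulant is a rational function of $m$, of order at most $m^{2-k}$. To see this, take a disc for each trace and a band for each thin line. Close each $T$-cycle with a disc, and each group with a sphere with $r$ holes. The diagram is then $O(m^{\chi-k})$, where $\chi$ is the Euler characteristic. A connected surface, orientable or not, has $\chi\le2$.

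### B. Resolvents

Let $\mathsf U=\mathrm{diag}(u_1,\ldots,u_n)$, where each $u_p$ is one of the symbols $U_e$, $U_e^\dagger$, $U_e^{\rm T}$, $U_e^*$. Symbols may be repeated. We assume throughout that **no two blocks of $\mathsf U$ are adjoint to each other**. For a fixed $nN\times nN$ matrix $A$ with $\|A\|\le1$, put

$$K=(\mathsf U^\dagger-A)^{-1}=(1-\mathsf UA)^{-1}\mathsf U .$$

We treat $K$ together with its adjoint, transpose and conjugate by defining

$$\mathbf U=\mathsf U\oplus\mathsf U^\dagger\oplus\mathsf U^{\rm T}\oplus\mathsf U^*,\qquad
\mathbf A=A\oplus A^\dagger\oplus A^{\rm T}\oplus A^*,\qquad
\mathbf K=(\mathbf U^\dagger-\mathbf A)^{-1}.$$

The four summands are called *sectors*. From now on $u_p$ denotes any of the $4n$ blocks of $\mathbf U$. We write $E_p$ for the inclusion of $\mathbb C^N$ as block $p$, and $X_{pq}=E_p^\dagger XE_q$. The matrices $\mathbf K^\dagger$, $\mathbf K^{\rm T}$ and $\mathbf K^*$ differ from $\mathbf K$ only by a permutation of the sectors.

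A *word* of degree $\ell\ge1$ is a trace

$$w=\mathrm{tr}\,\mathbf KZ_1\mathbf KZ_2\cdots\mathbf KZ_\ell \tag{2.1}$$

with fixed matrices $Z_i$, the *insertions*. Given $1\le g\le N$, we put

$$\eta=g/N,\qquad \|Z\|_g=\max\big(\|Z\|,\ \|Z\|_1/g\big). \tag{2.2}$$

This norm is invariant under transposition. It satisfies $\|XZY\|_g\le\|X\|\,\|Z\|_g\|Y\|$ and $\|\eta E_pE_q^\dagger\|_g=1$.

For words $w_1,\ldots,w_k$, replace $\mathbf K$ by

$$\mathbf K(\lambda)=(\mathbf U^\dagger-\lambda\mathbf A)^{-1}=\sum_{r\ge0}\lambda^r(\mathbf{UA})^r\mathbf U .$$

The coefficient of $\lambda^r$ in their joint cumulant is a finite sum of connected diagrams. Let $\mathcal C_{j,r}$ be the coefficient of $m^{2-k-j}$ in this sum after replication, and put

$$\mathcal C_j(\lambda)=\sum_{r\ge0}\mathcal C_{j,r}\lambda^r. \tag{2.3}$$

The sums evaluated in Ref. [4] for the conductance are $\mathcal C_0(1)$ and $\mathcal C_1(1)$ for $k=1$, and $\mathcal C_0(1)$ for $k=2$.

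### C. The ladder condition and the main result

Call $(p,q)$ an *adjoint pair* if $u_q=u_p^\dagger$ as symbols. The two blocks of such a pair lie in different sectors. Let $\mathcal V$ be the space of matrices $v$ whose block $v_{pq}$ is a multiple of the identity for adjoint pairs and is zero otherwise. Let $|v|$ be the largest modulus of these multiples.

The Hilbert–Schmidt projection $\mathcal P$ onto $\mathcal V$ replaces $X_{pq}$ by $N^{-1}\mathrm{tr}\,X_{pq}$ on adjoint pairs. Define

$$\mathcal Lv=v-\mathcal P(\mathbf Av\mathbf A),\qquad v\in\mathcal V.$$

This is a matrix of size at most $16n^2$. Its inverse sums the ladders of all types, including diffusons and cooperons. Our hypothesis is

$$g\|v\|+\|v-\mathbf Av\mathbf A\|_1\le\Lambda N\,|\mathcal Lv|\qquad\text{for all }v\in\mathcal V. \tag{L}$$

In circuit language, $v$ is a potential and $N\mathcal Lv$ is the injected current. Condition (L) says that resistances are $O(1/g)$ and that internal currents are bounded by the injected current. For $g=N$ it amounts to a bound on $\mathcal L^{-1}$.

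**Theorem.** *Assume (L). Let $w_1,\ldots,w_k$ be words of total degree $\ell$ whose insertions satisfy $\|Z\|_g\le1$, and let $h\ge1$. There are constants $C$ and $g_0$, depending only on $n,\Lambda,\ell,h$, such that the following holds for $g_0\le g\le N$.*

*(a) Each series (2.3) converges for $|\lambda|<1$ to a rational function that is regular at $\lambda=1$. For $j<h$ one has $|\mathcal C_j(1)|\le Cg^{2-k-j}$.*

*(b) Let $\Omega$ be the event that $K$ exists and $\|K\|\le Ng^{-11/12}$. Its complement has probability at most $Cg^{-h}$, and the joint cumulant $\kappa$ satisfies*

$$\Big|\kappa(1_\Omega w_1,\ldots,1_\Omega w_k)-\sum_{j<h}\mathcal C_j(1)\Big|\le Cg^{2-k-h}. \tag{2.4}$$

*(c) Let $\delta S=T'KT$, where*

$$\Sigma=\begin{pmatrix}\bar S&T'\\T&A\end{pmatrix},\qquad\|\Sigma\|\le1,\qquad\|T\|_2^2+\|T'\|_2^2\le\Lambda g .$$

*Suppose instead that the $w_i$ are traces of products of $\delta S,\delta S^\dagger,\delta S^{\rm T},\delta S^*$ and fixed contractions. Then (a) holds, and (2.4) holds without the factors $1_\Omega$.*

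In particular, every cumulant of order $k\ge3$ tends to zero as $g\to\infty$, however $N$ behaves. In the proof, constants depend only on $n$, $\Lambda$ and the degrees and orders under consideration, and $g$ is assumed large.

## III. Estimates in the presence of absorption

Put

$$\mathbf Q=1+\mathbf{AK}=(1-\mathbf{AU})^{-1},\qquad \tilde{\mathbf Q}=1+\mathbf{KA}=(1-\mathbf{UA})^{-1},$$

so that $\mathbf K=\mathbf{UQ}=\tilde{\mathbf Q}\mathbf U$.

Fix a symbol $u$ and vary it as $u\to ue^{\varepsilon X}$, with $X$ anti-Hermitian. This preserves the Haar measure. Let $D_X$ be the derivative at $\varepsilon=0$, extended complex-linearly to all $X$. Then $\langle D_XF\rangle=0$ for smooth $F$, and

$$D_X\mathbf K=\sum_q\epsilon_q\,\mathsf L_qX_q\mathsf R_q. \tag{3.1}$$

The sum runs over the blocks listed in the following table.

| $u_q$ | $\epsilon_q$ | $\mathsf L_q$ | $X_q$ | $\mathsf R_q$ |
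|---|---|---|---|---|
| $u$ | $+$ | $\mathbf KE_q$ | $X$ | $E_q^\dagger\mathbf Q$ |
| $u^\dagger$ | $-$ | $\tilde{\mathbf Q}E_q$ | $X$ | $E_q^\dagger\mathbf K$ |
| $u^*$ | $-$ | $\mathbf KE_q$ | $X^{\rm T}$ | $E_q^\dagger\mathbf Q$ |
| $u^{\rm T}$ | $+$ | $\tilde{\mathbf Q}E_q$ | $X^{\rm T}$ | $E_q^\dagger\mathbf K$ |

We take for $X$ the matrix units $e_{ij}$ and use

$$\sum_{ij}e_{ij}Be_{ji}=\mathrm{tr}\,B,\qquad\sum_{ij}e_{ji}Be_{ji}=B^{\rm T},\qquad\sum_{ij}\mathrm{tr}(e_{ji}B)\,\mathrm{tr}(e_{ij}B')=\mathrm{tr}\,BB'. \tag{3.2}$$

**Lemma 1.** *Let $\|A\|\le1-t$ with $t>0$, and put $\gamma=Nt$. There are $c,C>0$, depending only on $n$, such that for fixed unit vectors $x,y$ and integers $1\le r\le c\gamma$,*

$$\|x^\dagger\mathbf Ky\|_{L^{2r}}\le C\sqrt{r/\gamma}.$$

*Proof.* Let $\mu$ be the supremum of the left side over $x$ and $y$. It is finite. Matrix elements of $\mathbf Q$ and $\tilde{\mathbf Q}$ between fixed unit vectors have $L^{2r}$ norm at most $1+\mu$.

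The Hermitian part of $\mathbf Q^{-1}$ is at least $t$, so $t\|\mathbf Qx\|^2\le|x^\dagger\mathbf Qx|$. The same holds for $\tilde{\mathbf Q}$ and for the adjoints. Consequently, if $\psi$ is the image of a fixed unit vector under $\mathbf K$, $\mathbf Q$, $\tilde{\mathbf Q}$ or their adjoints, then

$$\big\|\,\|\psi\|^2\big\|_{L^{2r}}\le(1+\mu)/t. \tag{3.3}$$

We also have

$$\mathbf Q+\mathbf Q^\dagger-1=\mathbf Q^\dagger(1-\mathbf U^\dagger\mathbf A^\dagger\mathbf{AU})\mathbf Q\ge0. \tag{3.4}$$

Now let $y$ be a unit vector in $\mathbb C^N$, and let $I=\{p:u_p=u\}$. Put $f_p=x^\dagger\mathbf KE_py$ and $F=\sum_{p\in I}|f_p|^2$. We expand the identity

$$\sum_{ij}\sum_{p\in I}\Big\langle D_{e_{ij}}\big[(x^\dagger\mathbf KE_pe_{ji}y)\,f_p^*F^{r-1}\big]\Big\rangle=0 .$$

First let the derivative act on the displayed $\mathbf K$.

- The first row of the table gives $\sum_{p,q\in I}f_q(\mathrm{tr}\,\mathbf Q_{qp})f_p^*F^{r-1}$. By (3.4) its real part is at least $\frac12NF^r$.
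- The second row gives zero, because $\mathbf K_{qp}=0$ for an adjoint pair.
- The last two rows give $f_p^*F^{r-1}$ times terms $\pm x^\dagger\mathsf L_q(\mathsf R_qE_p)^{\rm T}y$. These are bounded by $\|\mathsf L_q^\dagger x\|\,\|\mathsf R_q^\dagger y^*\|$, whose $L^{2r}$ norm is at most $(1+\mu)/t$.

Next let the derivative act on one of the factors $f$ or $f^*$. Each of them is a matrix element $x'^\dagger\mathbf Ky'$ between fixed unit vectors. Put $\alpha=E_p^\dagger\mathbf K^\dagger x$, $\xi=\mathsf L_q^\dagger x'$ and $\zeta=\mathsf R_qy'$. The sum over $i,j$ gives $(\alpha^\dagger\zeta)(\xi^\dagger y)$ or $(\alpha^\dagger\xi^*)(y^{\rm T}\zeta)$. The first factor is controlled by (3.3). The second is a matrix element of $\mathbf K$, $\mathbf Q$ or $\tilde{\mathbf Q}$ between fixed unit vectors. The product therefore has $L^r$ norm at most $(1+\mu)^2/t$. The remaining factors contribute at most $CrF^{r-1}$.

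With $\sigma=\|F^{1/2}\|_{L^{2r}}$, Hölder's inequality gives

$$\tfrac12N\sigma^{2r}\le Ct^{-1}\big[\sigma^{2r-1}(1+\mu)+r\sigma^{2r-2}(1+\mu)^2\big].$$

Since $\sigma\le C\mu$, this yields $\sigma\le C\sqrt{r/\gamma}\,(1+\mu)$. An arbitrary unit vector is a sum of $4n$ block vectors, so $\mu\le C\sqrt{r/\gamma}\,(1+\mu)$. For small $c$ the lemma follows. ∎

From now on we fix

$$t=g^{5/6}/N. \tag{3.5}$$

**Lemma 2.** *Let $\|A\|\le1-t$. Let $W$ be a product of $k$ words of total degree $\ell$, of which $s$ have degree one. If all insertions satisfy $\|Z\|_g\le1$, then*

$$\langle|W|\rangle\le Cg^{k+\ell/6-s/2}.$$

*Proof.* Put $\gamma=g^{5/6}$, $\nu=\lfloor\gamma\rfloor$ and $r=\lfloor c\gamma\rfloor$. Let $P,P'$ be isometries from spaces of dimension at most $\nu$ into $\mathbb C^{4nN}$. The unit sphere of $\mathbb C^\nu$ has a $\frac14$-net of at most $9^{2\nu}$ points. The norm of $P^\dagger\mathbf KP'$ is at most twice its largest matrix element on two such nets. Lemma 1 then gives

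$$\big\|\,\|P^\dagger\mathbf KP'\|\,\big\|_{L^{2r}}\le2\cdot9^{2\nu/r}\,C\sqrt{r/\gamma}\le C'.$$

If $\|Z\|_g\le1$, the singular values of $(\nu/g)Z$ lie in the polytope $\{0\le z_i\le1,\ \sum z_i\le\nu\}$. Its vertices have entries $0$ and $1$. Hence $(\nu/g)Z$ is a convex combination of partial isometries of rank at most $\nu$. By multilinearity, a word of degree $\ell_i$ satisfies

$$\|w\|_{L^k}\le\nu\,(C'g/\nu)^{\ell_i}\le Cg^{1+\ell_i/6},$$

provided that $k\ell_i\le2r$. This holds for large $g$.

For degree one, the singular value decomposition of $Z$ and Lemma 1 give $\|w\|_{L^k}\le Cg^{1-5/12}\le Cg^{1+1/6-1/2}$. Hölder's inequality completes the proof. ∎

## IV. Recursion for products of traces

We now use (L). In this section each word is divided by $g$. We select one word $w$ of a product, written as in (2.1), and call the product of the other words $F$. One step of the recursion consists of the following two operations.

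### A. Summation of a ladder

For $v\in\mathcal V$ we have $\mathbf Uv\mathbf U=v$, so $\mathbf Kv\mathbf K=\tilde{\mathbf Q}v\mathbf Q$. This is the Ward identity

$$\mathbf K(v-\mathbf Av\mathbf A)\mathbf K=v+\mathbf{KA}v+v\mathbf{AK}. \tag{4.1}$$

If $w$ has degree $\ell\ge2$, put

$$v=\mathcal L^{-1}\mathcal PZ_1,\qquad Z_1=(v-\mathbf Av\mathbf A)+Z^\circ .$$

Then $\mathcal PZ^\circ=0$. Since $N|\mathcal PZ_1|\le g\|Z_1\|_g$, condition (L) gives

$$\|v\|\le\Lambda\|Z_1\|_g,\qquad\|Z^\circ\|_g\le(1+2\Lambda)\|Z_1\|_g. \tag{4.2}$$

By (4.1), the first part of $Z_1$ produces words of degree $\ell-1$ and $\ell-2$, in which $v$ multiplies an existing insertion. A word of degree zero is the bounded constant $g^{-1}\mathrm{tr}\,vZ_2$. If $\ell=1$ we skip this operation and set $Z^\circ=Z_1$.

### B. Integration by parts

Split $Z^\circ$ into blocks $E_pzE_{p'}^\dagger$. If $\ell\ge2$ and $(p,p')$ is an adjoint pair, then $\mathrm{tr}\,z=0$. Put $Y=\mathbf KZ_2\cdots\mathbf KZ_\ell$, with $Y=1$ for $\ell=1$. Vary the symbol $u=u_p$ in

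$$\sum_{ij}\big\langle D_{e_{ij}}\big[\mathrm{tr}(\mathbf KE_pe_{ji}zE_{p'}^\dagger Y)\,F\big]\big\rangle=0 .$$

Equations (3.1) and (3.2) give

$$\begin{aligned}
N\big\langle\mathrm{tr}(\mathbf KE_pzE_{p'}^\dagger Y)F\big\rangle
={}&-\sum_{u_q=u}\big\langle\mathrm{tr}(\mathbf KE_pE_q^\dagger\mathbf A)\,\mathrm{tr}(\mathbf KE_qzE_{p'}^\dagger Y)\,F\big\rangle\\
&-\sum_{Y=Y_1\mathbf KY_2}\ \sum_{u_q=u}\big\langle\mathrm{tr}(zE_{p'}^\dagger Y_1\mathbf KE_q)\,\mathrm{tr}(\mathbf KE_pE_q^\dagger\mathbf QY_2)\,F\big\rangle\\
&+\sum_{Y=Y_1\mathbf KY_2}\ \sum_{u_q=u^\dagger}\big\langle\mathrm{tr}(zE_{p'}^\dagger Y_1\tilde{\mathbf Q}E_q)\,\mathrm{tr}(\mathbf KE_pE_q^\dagger\mathbf KY_2)\,F\big\rangle\\
&+\text{twists}+\text{mergers}.
\end{aligned} \tag{4.3}$$

We have again used $\mathbf K_{qp}=0$ for $u_q=u^\dagger$. We call the three displayed sums *splittings*.

The *twists* come from $u_q=u^*$ or $u^{\rm T}$. Up to sign, they replace the selected word by

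$$\mathrm{tr}\big[\mathsf L_q(\mathsf R_qE_p)^{\rm T}zE_{p'}^\dagger Y\big]\qquad\text{or}\qquad\mathrm{tr}\big[\mathbf KE_p(zE_{p'}^\dagger Y_1\mathsf L_q)^{\rm T}\mathsf R_qY_2\big].$$

The *mergers* arise when the derivative acts on another word $\mathrm{tr}\,\mathbf KY'$. Up to sign, they replace the two words by

$$\mathrm{tr}\big[zE_{p'}^\dagger Y\mathbf KE_p\,(\mathsf R_qY'\mathsf L_q)\big],$$

with the last bracket transposed if $u_q=u^*$ or $u^{\rm T}$.

Substitute $\mathbf Q=1+\mathbf{AK}$ and $\tilde{\mathbf Q}=1+\mathbf{KA}$ everywhere. Inspection of the terms shows three things.

1. Every new insertion contains $z$, an old insertion, or a transpose of one of these, with the possible exception of the insertion that contains $E_p$. Divide (4.3) by $N=g/\eta$ and attach the factor $\eta$ to $E_p$. By (2.2), all insertions then have bounded norm $\|\cdot\|_g$.

2. In terms of normalized words, a splitting has coefficient $\pm1$, a twist $\pm g^{-1}$, and a merger $\pm g^{-2}$. The total degree increases by at most one.

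3. Both traces in a splitting have positive degree. The only possible exception is in the third line of (4.3), for $Y_1=1$ and the term $1$ of $\tilde{\mathbf Q}$. That trace equals $\delta_{p'q}\mathrm{tr}\,z$, which vanishes.

### C. Termination

**Lemma 3.** *Assume (L). Let $W$ be a product of $k$ unnormalized words of total degree $\ell$, with $\|Z\|_g\le1$ for all insertions. A finite number of steps produces numbers $M_0,\ldots,M_{h-1}$ with $|M_j|\le Cg^{k-j}$. They are polynomials in the entries of $\mathbf A$, of the insertions and of $\mathcal L^{-1}$. Replication, with $g\to mg$, multiplies $M_j$ by $m^{k-j}$. If in addition $\|A\|\le1-t$, then*

$$\Big|\langle W\rangle-\sum_{j<h}M_j\Big|\le Cg^{k-h}. \tag{4.4}$$

*Proof.* To a term $g^{-j}\prod_i(w_i/g)$ with degrees $\ell_i\ge1$, assign the index

$$\Psi=\sum_i(2\ell_i-3)-3j .$$

Every step lowers $\Psi$ by at least one. The Ward identity changes it by $-2$ or $-4$, or by $-1$ when a word of degree two becomes a constant. The change is at most $2-3$ for a splitting, at most $2-3$ for a twist, and at most $2+3-6$ for a merger.

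Put $H=\ell+2h$. Stop expanding a term when no words are left, or when $j+s/2\ge H$, where $s$ is its number of words of degree one. A term that has not been stopped has $\Psi\ge-s-3j>-3H$. Initially $\Psi\le2\ell-3$. Every branch therefore ends within $2\ell+3H$ steps, at total degree at most $3\ell+3H$. The number of terms and the norms of all insertions are bounded by constants.

Let $g^{-k}M_j$ be the sum of the terms of order $j$ with no words left. Each is $g^{-j}$ times a product of bounded normalized traces. These traces are unchanged by replication, as are $\eta$ and $\mathcal L$. This proves the assertions about $M_j$.

Terms with no words left and $j\ge h$ are $O(g^{-h})$. By Lemma 2, each of the other stopped terms has average at most

$$Cg^{-j-s/2+(3\ell+3H)/6}\le Cg^{(\ell-H)/2}=Cg^{-h}.\qquad∎$$

As an example, take $\mathsf U=U$ and $w=\mathrm{tr}\,KZK^\dagger Z'$, with $g=\mathrm{tr}(1-AA^\dagger)$. Then $v=\mathrm{tr}\,Z/g$. The constant term in (4.1) gives the series conductance $\mathrm{tr}\,Z\,\mathrm{tr}\,Z'/g$. Every other term of the first step contains a word of degree one.

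## V. Summation of the diagrams and removal of the absorption

### A. Identification of the coefficients

Write $W(\lambda)$ for the product $W$ with $\mathbf K$ replaced by $\mathbf K(\lambda)$. Let $M_j(W;\lambda)$ be the output of Lemma 3 with $\lambda A$ in place of $A$. It is a rational function of $\lambda$, with poles only where

$$\mathcal L_\lambda v=v-\lambda^2\mathcal P(\mathbf Av\mathbf A)$$

fails to be invertible. There is no pole in $|\lambda|<1$, because $v\mapsto\mathcal P(\mathbf Av\mathbf A)$ is a Hilbert–Schmidt contraction. By (L) there is none at $\lambda=1$.

Fix the data and replicate. For $\lambda$ in a compact subset of $[0,1)$, condition (L) holds for $\lambda A$ with some constant independent of $m$. The absorption hypothesis of Lemma 3 holds for large $m$. Hence, uniformly on that subset,

$$\langle W(\lambda)\rangle_m=\sum_{j<h}m^{k-j}M_j(W;\lambda)+O(m^{k-h}). \tag{5.1}$$

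In particular, $M_j$ does not depend on $h$ or on the choices made in the recursion.

Since $\partial_\lambda\mathbf K=\mathbf{KAK}$, the derivative $W^{(r)}$ is a sum of products of $k$ words, with $r$ additional insertions $\mathbf A$. Integrate (5.1) for $W'$ over $\lambda$, compare powers of $m$, and repeat. This gives

$$\partial_\lambda^rM_j(W;\lambda)=M_j(W^{(r)};\lambda). \tag{5.2}$$

At $\lambda=0$ the words are polynomials. Thus the coefficient of $\lambda^r$ in $M_j(W;\lambda)$ is the part of order $m^{k-j}$ of the corresponding sum of diagrams.

A cumulant is a fixed polynomial in moments. Insert the sums $\sum_jm^{k-j}M_j$ into this polynomial and collect powers of $m$. By Sec. II A, the coefficients of the powers above $m^{2-k}$ vanish identically in $\lambda$. The coefficient of $m^{2-k-j}$ is $\mathcal C_j(\lambda)$. With the bounds of Lemma 3, this proves part (a).

The same substitution reduces (2.4) to the following estimate for all products $W$ and all $h$:

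$$\langle1_\Omega W\rangle=\sum_{j<h}M_j(W;1)+O(g^{k-h}). \tag{5.3}$$

### B. Removal of the absorption

For $1-t\le\lambda\le1$ we have

$$N|\mathcal L_\lambda v-\mathcal Lv|\le2g^{5/6}\|v\|,\qquad(1-\lambda^2)\|\mathbf Av\mathbf A\|_1\le8ng^{5/6}\|v\|.$$

Hence, for large $g$, condition (L) holds for $\lambda A$ with constant $2\Lambda$. Lemma 3 therefore applies in full to $\mathbf K_0=\mathbf K(1-t)$. In particular, a product of $k$ words in $\mathbf K_0$ with bounded insertions has average $O(g^k)$.

The resolvent identity gives

$$\mathbf K(1-t+\varepsilon)=\mathbf K_0+\mathbf K_0\,\varepsilon\mathbf A(1-\varepsilon\mathbf K_0\mathbf A)^{-1}\mathbf K_0. \tag{5.4}$$

If $\|\mathbf K_0\|\le\frac12Ng^{-11/12}$, then $t\|\mathbf K_0\|\le\frac12$ and $\Omega$ occurs. So for every fixed $r$,

$$\mathrm{Prob}(\Omega^c)\le(4g^{-1/6})^r\big\langle\mathrm{tr}(\eta\mathbf K_0\eta\mathbf K_0^\dagger)^r\big\rangle\le Cg^{1-r/6}. \tag{5.5}$$

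Conversely, on $\Omega$ we have $\|\mathbf K_0\|\le2Ng^{-11/12}$.

Let $\mathcal Z$ consist of $\eta1$ and of the matrices $(Z^\dagger Z)^{1/2}$ and $(ZZ^\dagger)^{1/2}$, for all insertions $Z$ of $W$. Define

$$\Xi=1+\sum_{B,B'\in\mathcal Z}\mathrm{tr}\,B\mathbf K_0B'\mathbf K_0^\dagger+\sum_Z|\mathrm{tr}\,\mathbf K_0Z| .$$

The complex conjugate of a word is a word, so $\langle\Xi^r\rangle\le Cg^r$ for each fixed $r$.

Put $\rho=g^{11/12}/4N$. On $\Omega$, and for complex $|\varepsilon|\le\rho$, the matrix between the two factors $\mathbf K_0$ in (5.4) has norm at most $2\rho\le\eta$. Substitute (5.4) into $W$, and factor each insertion by its polar decomposition. The trace of a product of two or more factors is bounded by the product of their Hilbert–Schmidt norms. Traces with a single factor are included in $\Xi$. This gives $|W(1-t+\varepsilon)|\le(2\Xi)^\ell$.

Since $t/\rho=4g^{-1/12}$, Cauchy's estimate yields, on $\Omega$,

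$$\Big|W(1)-\sum_{r<r_0}\frac{t^r}{r!}W^{(r)}(1-t)\Big|\le Cg^{-r_0/12}\,\Xi^\ell. \tag{5.6}$$

Choose $r_0=12(\ell+h)$. The right side then has average $O(g^{-h})$.

The Taylor polynomial in (5.6) consists of products of words in $\mathbf K_0$. Their additional insertions satisfy $\|t\mathbf A\|_g\le4ng^{-1/6}$. By (5.5) and the Cauchy–Schwarz inequality, we may drop the factor $1_\Omega$ from its average. Lemma 3 and (5.2) then give

$$\langle1_\Omega W\rangle=\sum_{j<h}\ \sum_{r<r_0}\frac{t^r}{r!}\,\partial_\lambda^rM_j(W;1-t)+O(g^{k-h}).$$

They also give $t^{r_0}|\partial_\lambda^{r_0}M_j|\le Cg^{k-j-r_0/6}$ on $[1-t,1]$. Taylor's theorem for $M_j$ now yields (5.3). This proves part (b).

### C. Scattering matrices

The traces in part (c) are words whose insertions have norm $\|Z\|_g\le\max(1,\Lambda)$. So (a) and (b) apply to them.

The determinant of $1-\mathsf UA$ is real analytic on a connected group, and by (5.5) it is not identically zero. Thus $K$ exists almost surely. For an incoming vector $x$, put $\psi=KTx$. Then $\Sigma$ maps $(x,\psi)$ to $((\bar S+\delta S)x,\mathsf U^\dagger\psi)$. Hence $\|\bar S+\delta S\|\le1$ and $\|\delta S\|\le2$.

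By (5.5), it suffices to bound each moment of each $w_i$ by some power of $g$. Let $K_0$ be the first sector of $\mathbf K_0$. Splitting the singular values at $\frac12$, write $tK_0A=B_1+B_2$ with

$$\|B_1\|\le\tfrac12,\qquad\mathrm{rank}\,B_2\le d\equiv4\eta^2\|K_0\|_2^2 .$$

The inverses of $1-tK_0A$ and $1-B_1$ differ by a matrix of rank at most $d$. By (5.4),

$$\delta S=T'K_0T+\Delta_1+\Delta_2,\qquad\|\Delta_1\|_1\le2\eta\|T'K_0\|_2\|K_0T\|_2,\qquad\mathrm{rank}\,\Delta_2\le d .$$

It follows that $\|\Delta_2\|_1\le d\,(2+\|T'K_0T\|_2+\|\Delta_1\|_1)$.

Therefore $\|\delta S\|_2^2$ is bounded by a polynomial in words in $\mathbf K_0$ with bounded insertions. For a fixed contraction $B$, the quantity $|\mathrm{tr}\,B\,\delta S|$ is bounded by such a polynomial plus $|\mathrm{tr}\,BT'K_0T|$. A trace of degree $\ell\ge2$ is at most $2^{\ell-2}\|\delta S\|_2^2$. Lemma 3 gives the required moment bounds, and the theorem is proved. ∎

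## VI. Application to a chaotic cavity

The cavity and the NS junction both have the two-block form

$$\mathsf U=\begin{pmatrix}u_1&0\\0&u_2\end{pmatrix},\qquad A=\begin{pmatrix}0&a_1\\a_2&0\end{pmatrix}, \tag{6.1}$$

for which

$$K_{11}=(1-u_1a_1u_2a_2)^{-1}u_1,\qquad K_{12}=K_{11}a_1u_2 .$$

We show in the Appendix that (L) holds, with $g=\frac12\mathrm{tr}(1-A^\dagger A)$ and $\Lambda=200$, in each of the following cases:

- (i) $u_1$ and $u_2$ are independent.
- (ii) $u_2=u_1^{\rm T}$, and each $a_i$ is symmetric or antisymmetric.
- (iii) $u_2=u_1^*$ and $a_2=\pm a_1^*$.

### A. A cavity with tunnel barriers

Consider a cavity with two leads and barrier transmission probabilities $\Gamma_1,\ldots,\Gamma_M\in[0,1]$. As in Ref. [4], Sec. VI, its scattering matrix is $S=\bar S+\delta S$, with $\delta S$ given by (1.1). The matrices $\bar S,T,T',R'$ form the unitary scattering matrix of the barriers, and $\bar S$ is block diagonal in the leads. The matrix $U$ belongs to the circular ensemble with symmetry index $\beta$.

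- For $\beta=2$, write $U=u_1u_2$ with independent factors, and take $a_1=1$, $a_2=R'$. This is case (i).
- For $\beta=1$, write $U=u_1u_1^{\rm T}$ and take the same $a_i$. Since $R'$ is symmetric, this is case (ii).
- For $\beta=4$, write $U=u_1Ju_1^{\rm T}J^{-1}$, with $u_1\in\mathcal U(2M)$ and $J$ the symplectic unit. Take $a_1=J$ and $a_2=J^{-1}R'$. Both are antisymmetric because $R'$ is self-dual, so this is again case (ii).

In all three cases $\delta S=T'K_{12}a_1^{-1}T$. The corresponding matrix $\Sigma$ is unitary, and $g$ equals $\sum_i\Gamma_i$ up to a factor of two. Part (c) of the theorem applies to the transmission matrix $s_{12}$, which is a block of $\delta S$.

**Corollary 1.** *Let $\beta\in\{1,2,4\}$, and let $g_\Gamma=\sum_i\Gamma_i$. For $g_\Gamma\ge g_0$, the joint cumulant of $\mathrm{tr}(s_{12}s_{12}^\dagger)^{p_1},\ldots,\mathrm{tr}(s_{12}s_{12}^\dagger)^{p_k}$ equals*

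$$\sum_{j<h}\mathcal C_j(1)+O(g_\Gamma^{2-k-h}),\qquad\text{with }\ \mathcal C_j(1)=O(g_\Gamma^{2-k-j}).$$

*The constants, including $g_0$, depend only on $h$ and $p_1,\ldots,p_k$.*

For example, let $g_p$ and $g_p'$ be the sums of $\Gamma_i^p$ over the two leads, and let $G_0=2e^2/h$. Inserting the two lowest diagram sums from Ref. [4] gives

$$\langle G/G_0\rangle=\frac{g_1g_1'}{g_1+g_1'}+\Big(1-\frac2\beta\Big)\frac{g_2g_1'^2+g_2'g_1^2}{(g_1+g_1')^3}+O\Big(\frac1{g_1+g_1'}\Big).$$

The powers of $g$ in this expansion cannot be improved in general. For $\beta=1$ and two ideal leads with $g_\Gamma/2$ channels each, the exact mean is $g_\Gamma^2/[4(g_\Gamma+1)]$. It has a nonzero term of every order.

### B. Several cavities

Take $n$ independent cavities with $\beta=2$, each with $N$ channels. Cavities $e$ and $f$ are joined by an ideal contact with $n_{ef}=n_{fe}$ channels. The other channels of cavity $e$ end on barriers or mirrors, with reflection matrix $r_e$. The conductance from this cavity to the outside is $\gamma_e=\mathrm{tr}(1-r_e^\dagger r_e)$.

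Let $1/g$ be the largest effective resistance from a node to the outside in the corresponding resistor network. We show in the Appendix that (L) holds with a constant depending only on $n$, whatever the widths of the contacts. The theorem therefore applies. In part (c) the constants also depend on an upper bound for $\sum_e\gamma_e/g$.

## VII. Application to a normal-metal–superconductor junction

We consider a junction without spin-orbit scattering. Let $T_\pm$ be the diagonal $N\times N$ matrices of transmission eigenvalues of the normal region, at the electron and hole energies. Put $R_\pm=1-T_\pm$. The conductance is (Ref. [4], Sec. VII)

$$G_{\rm NS}/G_0=2\,\mathrm{tr}\,\delta S\,\delta S^\dagger,\qquad\delta S=\sqrt{T_+}\,\big(1+u_+\sqrt{R_-}\,u_-^*\sqrt{R_+}\big)^{-1}u_+\sqrt{T_-}. \tag{7.1}$$

Under the isotropy assumption of Ref. [4], the matrix $u_+$ is Haar distributed and there are three cases:

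1. Only time-reversal symmetry is broken: $u_-=u_+$ and $T_-=T_+$.
2. Only electron-hole degeneracy is broken: $u_-=u_+^\dagger$.
3. Both are broken: $u_+$ and $u_-$ are independent.

Equation (7.1) has the form (6.1), with

$$u_1=u_+,\qquad u_2=u_-^*,\qquad a_1=-\sqrt{R_-},\qquad a_2=\sqrt{R_+}.$$

Cases 1, 2 and 3 correspond to (iii), (ii) and (i), respectively. With $\bar S=0$, the matrix $\Sigma$ acts as

$$(x,\psi_1,\psi_2)\mapsto\big(\sqrt{T_+}\,\psi_1,\ \sqrt{T_-}\,x-\sqrt{R_-}\,\psi_2,\ \sqrt{R_+}\,\psi_1\big),$$

which is a contraction. Part (c) gives the following result.

**Corollary 2.** *Fix transmission eigenvalues in $[0,1]$, and put $g=\frac12\mathrm{tr}(T_++T_-)$. In each of the three cases, for $g\ge g_0$, the $k$th cumulant of $G_{\rm NS}/G_0$ over $u_\pm$ equals*

$$\sum_{j<h}\mathcal C_j(1)+O(g^{2-k-h}),\qquad\text{with }\ \mathcal C_j(1)=O(g^{2-k-j}).$$

*The constants, including $g_0$, depend only on $k$ and $h$.*

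We make this explicit in case 1, quoting the lowest diagram sums from Ref. [4]. With $\tau_p=N^{-1}\mathrm{tr}\,T_+^p$ and $g=N\tau_1$,

$$\langle G_{\rm NS}/G_0\rangle=\frac{2N\tau_1}{2-\tau_1}-\frac{8\tau_1-4\tau_1^2+4\tau_1^3-8\tau_2}{\tau_1(2-\tau_1)^3}+O(g^{-1}),$$

$$\mathrm{var}\,G_{\rm NS}/G_0=1-\frac{\tau_2}{\tau_1}+\frac{3\tau_2^2}{2\tau_1^2}-\frac{\tau_3}{\tau_1}+O(\tau_1+g^{-1}).$$

A long diffusive wire corresponds to

$$\tau_1\to0,\qquad N\tau_1\to\infty,\qquad\tau_2/\tau_1\to\tfrac23,\qquad\tau_3/\tau_1\to\tfrac8{15}.$$

Along every sequence of transmission eigenvalues with these limits, the cumulants of order three and higher tend to zero. Hence

$$G_{\rm NS}/G_0-\frac{2N\tau_1}{2-\tau_1}$$

converges in distribution to a Gaussian with mean $-\frac13$ and variance $\frac7{15}$. This holds however slowly $N\tau_1$ grows. The total variance $\frac8{15}$ of Ref. [4] contains a further $\frac1{15}$ from fluctuations of the transmission eigenvalues, which we have held fixed.

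## VIII. Summary

Under the ladder condition (L), and for denominators without adjoint pairs, the connected diagrams of each order have a finite Abel sum. For the $k$th cumulant, the $j$th correction is $O(g^{2-k-j})$. Truncation after any number of terms leaves an error of the next order, with a constant independent of the matrix dimension. For unbounded words this holds after removal of an event whose probability is smaller than any power of $1/g$. For the scattering matrices of part (c) no removal is needed. The conductance calculations of Ref. [4] for the cavity, and for the NS junction at fixed transmission eigenvalues, are thereby justified and extended to all orders.

The theorem has three limitations. The constants depend on the number of blocks. A denominator containing both $U$ and $U^\dagger$ is excluded, so the density of transmission eigenvalues is covered only through its moments. Finally, (L) need not hold with a bounded $\Lambda$ when $g\ll N$ and two cavities are joined by a high tunnel barrier, or when a symmetry is only weakly broken.

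## Appendix: Verification of the ladder condition

**Two blocks.** For (6.1), let $\bar p$ denote the other block in the sector of $p$. In cases (i)–(iii), $(p,q)$ is an adjoint pair exactly when $(\bar p,\bar q)$ is one. There are at most 16 such pairs. We have

$$(\mathbf Av\mathbf A)_{pq}=\mathbf A_{p\bar p}\,v_{\bar p\bar q}\,\mathbf A_{\bar qq}.$$

We claim that $\mathbf A_{\bar qq}=\pm(\mathbf A_{p\bar p})^\dagger$ on adjoint pairs. Take for $p$ the first block of the sector $K$, so that $\mathbf A_{p\bar p}=a_1$. There are three possibilities for $q$.

- It is the first block of $K^\dagger$. Then $\mathbf A_{\bar qq}=a_1^\dagger$.
- In case (ii), it is the second block of $K^*$. Then $\mathbf A_{\bar qq}=a_1^*=\pm a_1^\dagger$.
- In case (iii), it is the second block of $K^{\rm T}$. Then $\mathbf A_{\bar qq}=a_2^{\rm T}=\pm a_1^\dagger$.

The hypotheses are unchanged if the two blocks are exchanged or if one passes to another sector. So the claim holds for every $p$.

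Write $v_{pq}=x$ and $v_{\bar p\bar q}=y$. The corresponding blocks of $v-\mathbf Av\mathbf A$ are $x-\epsilon yP$ and $y-\epsilon'xP'$. Here $\epsilon,\epsilon'$ are signs, $0\le P,P'\le1$, and

$$\mathrm{tr}(1-P)+\mathrm{tr}(1-P')=2g .$$

Put $\theta=N^{-1}\mathrm{tr}\,P$ and $\theta'=N^{-1}\mathrm{tr}\,P'$. The components of $\mathcal Lv$ are $x-\epsilon\theta y$ and $y-\epsilon'\theta'x$. Since $1-\theta\theta'\ge1-\min(\theta,\theta')\ge g/N$, solving for $x$ and $y$ gives

$$g|x|,\ g|y|\le2N|\mathcal Lv| .$$

Moreover $\|P-\theta\|_1\le2\,\mathrm{tr}(1-P)\le4g$. Therefore

$$\|x-\epsilon yP\|_1\le N|\mathcal Lv|+4g|y|\le9N|\mathcal Lv| .$$

Summing over the adjoint pairs gives (L) with $\Lambda=16\cdot11<200$.

**Networks.** For the network of Sec. VI B, adjoint pairs connect equal cavities in mutually adjoint sectors. The four pairs of sectors are treated alike, so consider $(K,K^\dagger)$, with $v=\mathrm{diag}(v_e)$.

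The matrix $v-AvA^\dagger$ equals $v_e-v_f$ on the channels of $e$ that are connected to $f$. It equals $v_e(1-r_er_e^\dagger)$ on the remaining channels of $e$. Hence

$$N(\mathcal Lv)_e=\sum_fn_{ef}(v_e-v_f)+\gamma_ev_e,\qquad
\|v-AvA^\dagger\|_1=\sum_{e,f}n_{ef}|v_e-v_f|+\sum_e\gamma_e|v_e| .$$

The first equation is Kirchhoff's law. Suppose that a unit current is injected at one node and leaves to the outside. Then every branch current is at most one, and every potential is at most the effective resistance from that node [18]. This resistance is at most $1/g$. Superposition over the $n$ nodes gives (L) with a constant depending only on $n$. Finally $g\le N$, because the total conductance at each node is at most $N$.
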